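# A dimension-free condition number theorem for linear systems with quasiseparable coefficient matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonsingular $n\times n$ matrix $A$, the Perron root $\rho(|A^{-1}||A|)$ is the componentwise condition number of $AX=B$ for the worst right-hand sides and the best scaling of the unknowns. Rump proved that it equals the reciprocal of the componentwise distance from $A$ to singularity up to a factor of order $n$. We prove that, for complex perturbations, this factor can be replaced by a polynomial in the quasiseparable order $r$ of $A$, whatever the dimension. Corresponding results hold for perturbations of the generators, with the condition number of the associated state-space system, and for the effective condition number of Meng, Diao and Yu, again for the worst right-hand sides and the best scaling. All of them follow from the inequality $\rho(|G|)\le (r+1)^{C_0}\mu(G)$ for matrices of order $r$, where $\mu$ is the complex structured singular value and $C_0$ is a large absolute constant. At least linear growth in $r$ is necessary, and the real analogue fails for $r=1$. Finally, a class of sparsity patterns admits a uniform factor, for all complex matrices and weights with those patterns, if and only if it has bounded pathwidth.

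## 1 Introduction

A guiding principle of numerical linear algebra is that a condition number should be the reciprocal of a distance to ill-posedness [2]. Consider the multiple right-hand side linear system
$$AX=B,\tag{1.1}$$
where $A$ is $n\times n$ and nonsingular and $B\neq0$ is $n\times m$. For normwise perturbations the principle holds exactly. For componentwise perturbations, which respect sparsity and scaling, it is much more delicate.

If $B$ is fixed and $|\delta A|\le\epsilon|E|$ for a given weight matrix $E$, the condition number of (1.1) is $\||A^{-1}||E||X|\|_{\max}/\|X\|_{\max}$; see [9, 12]. Its supremum over $B$ is $\||A^{-1}||E|\|_\infty$. The infimum of this quantity over diagonal scalings of the unknowns is $\rho(|A^{-1}||E|)$. The matching distance is
$$d(A,E)=\inf\{\epsilon\ge0:\ A+\delta A\text{ is singular},\ \delta A\in\mathbb C^{n\times n},\ |\delta A|\le\epsilon|E|\}.$$
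Answering a conjecture of Demmel and Higham [4], Rump proved that
$$\frac1{\rho(|A^{-1}||E|)}\le d(A,E)\le\frac{(3+2\sqrt2)\,n}{\rho(|A^{-1}||E|)},\tag{1.2}$$
first for real data and perturbations [15] and then for complex ones [16]. For $E=A$ one always has $d(A,A)\le1$. Hence the upper bound in (1.2) gives no information until the condition number exceeds the dimension.

This is a serious limitation for banded and quasiseparable matrices [8], which are described by $\mathcal O(n)$ parameters and are used precisely when $n$ is large. For $\{1;1\}$-quasiseparable systems, Dopico and Pomés [6] derived condition numbers with respect to these parameters. Meng, Diao and Yu [12] treated multiple right-hand sides, proposed an effective condition number, and compared the various numbers up to factors of order $n$. These are first order results. They do not say whether an ill-conditioned system is actually close to a singular one.

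We show that the dimension can be removed from (1.2) for every quasiseparable order. If $A$ and $E$ have order at most $r$, then
$$\frac1{\rho(|A^{-1}||E|)}\le d(A,E)\le\frac{\Gamma_r}{\rho(|A^{-1}||E|)},\tag{1.3}$$
where $\Gamma_r$ is a polynomial in $r$ alone. No symmetry, definiteness, dominance or decay is assumed. The perturbation has to be allowed to be complex even when $A$ is real. The degree of the polynomial given by our proof is large, and we do not optimize it.

The main step is a comparison of $\rho(|G|)$ with Doyle's structured singular value $\mu(G)$ [7]; see [13] for a recent account of $\mu$. Doyle's upper bound $\inf_D\|DGD^{-1}\|_2$ lies between these two numbers, and Treil [17] showed that its ratio to $\mu(G)$ is unbounded for general matrices. Our comparison bounds this ratio by a polynomial in the order. The closest dimension-free result known to us is due to Boyd and Doyle [1]: the peak gain of a scalar time-invariant system with $r$ states is at most $2r+1$ times its $H^\infty$ norm. That result compares two norms of a Toeplitz operator. Here there is no shift invariance, and an exactly singular perturbation has to be produced.

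Section 2 collects definitions and two auxiliary lemmas. Section 3 proves the comparison with $\mu$. Section 4 derives (1.3) and its versions for generators and for the effective condition number. Section 5 shows that the hypotheses are needed and determines the sparsity patterns for which the dimension can be removed. Section 6 lists some remaining questions.

**Notations.** Absolute values and inequalities between matrices are entrywise, $\rho$ is the spectral radius, $\|X\|_{\max}=\max|X_{ij}|$, $\mathbf 1$ is the vector of ones, and $1/0=\infty$. We write $A=A_L+A_D+A_U$ for the strictly lower, diagonal and strictly upper parts of $A$. The Lebesgue measure of a set $Y$ is $|Y|$, and $\langle e,f\rangle=\int ef$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Preliminaries

We first fix the class of matrices and the quantity to be estimated.

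**Definition 2.1.** A matrix $G\in\mathbb C^{n\times n}$ is *quasiseparable of order at most $r$* if $G(k+1{:}n,1{:}k)$ and $G(1{:}k,k+1{:}n)$ have rank at most $r$ for every $k$. We always take $r\ge1$.

Matrices of bandwidth $r$ have order at most $r$, and $\{1;1\}$-quasiseparable matrices have order one. The order is invariant under inversion and is subadditive for sums and products [8]. It does not increase under diagonal scalings or on passing to a principal submatrix.

**Definition 2.2.** The *complex structured singular value* of $G$ is
$$\mu(G)=\max\{\rho(\Delta G):\ \Delta\text{ complex diagonal},\ |\Delta|\le I\}.$$
If $\Delta$ is diagonal and $I-\Delta G$ is nonsingular, we write $G[\Delta]=G(I-\Delta G)^{-1}$.

**Lemma 2.1.** *If $G$ has order at most $r$, then so has $G[\Delta]$. For diagonal $\Delta'$, the matrix $G[\Delta+\Delta']$ exists if and only if $G[\Delta][\Delta']$ exists, and the two are then equal.*

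*Proof.* For nonsingular $G$ we have $G[\Delta]=(G^{-1}-\Delta)^{-1}$, which has order at most $r$. For singular $G$, apply this to $G+tI$ and let $t\to0$. The second claim follows from $I-(\Delta+\Delta')G=(I-\Delta'G[\Delta])(I-\Delta G)$. $\square$

The next lemma records two standard facts about spaces of small dimension.

**Lemma 2.2.** *Let $V$ be a subspace of complex $L^1(J)$ of dimension at most $\nu$.*

1. *There are functions $e_1,\dots,e_\nu$ on $J$ with $|e_k|\le1$ and $\|f\|_1\le\sum_k|\langle e_k,f\rangle|$ for all $f\in V$. We call them test functions for $V$.*
2. *For any finite family of functions in $V$ of norm at most one, there is a function $Q$ with $\int Q\le\nu$ that dominates all their moduli.*

*Proof.* For (1), take an Auerbach basis of $V$, extend its coordinate functionals by the Hahn–Banach theorem, and pad with zeros. For (2), choose from the family a basis of its span with maximal volume. By Cramer's rule, every member has coordinates of modulus at most one. Let $Q$ be the sum of the moduli of the basis functions. $\square$

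## 3 The structured singular value of quasiseparable matrices

This section is devoted to the following theorem.

**Theorem 3.1.** *There is an absolute integer constant $C_0$ such that every $G\in\mathbb C^{n\times n}$ of order at most $r$ satisfies*
$$\mu(G)\le\rho(|G|)\le(r+1)^{C_0}\mu(G).$$

The first inequality follows from $|\Delta G|\le|G|$. By homogeneity, it suffices for the second to assume $\mu(G)<1$ and to bound
$$R=\max_{\Delta\text{ diagonal},\ |\Delta|\le I}\rho\big(|G[\Delta]|(I-|\Delta|)\big)\ \ge\ \rho(|G|)\tag{3.1}$$
by a power of $\ell=r+1$. We assume $R>4$ throughout.

The plan is as follows. A maximizer in (3.1) gives a matrix $H$ whose Perron root $\rho(|H|)$ can hardly be increased by diagonal feedback. Consequently, for each $k$, the phases of $H_{ik}H_{kj}/H_{ij}$ nearly cancel when averaged over $i$ and $j$. On the other hand, if $R$ is large, the rank condition forces these phases to be nearly independent of $i$ and $j$ for some $k$. This is a contradiction.

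### 3.1 An extremal matrix

The choice (3.1) is modelled on Zalcman's rescaling argument in function theory [18].

**Lemma 3.1.** *There is a matrix $H$ of order at most $r$ such that $|H|$ is irreducible with all row sums equal to one and, for every diagonal $\Theta$ with $|\Theta|\le RI$, the matrix $H[\Theta]$ exists and*
$$\rho\big(|H[\Theta]|(I-|\Theta|/R)\big)\le1.\tag{3.2}$$

*Proof.* Let $\Delta_0$ attain (3.1), and put $W=I-|\Delta_0|$ and $H_0=G[\Delta_0]W/R$. Then $\rho(|H_0|)=1$. The matrix $\Delta=\Delta_0+W\Theta/R$ satisfies $I-|\Delta|\ge W(I-|\Theta|/R)\ge0$. Lemma 2.1 and the identity $(I-YZ)^{-1}Y=Y(I-ZY)^{-1}$ give $G[\Delta]W/R=H_0[\Theta]$. Thus $H_0$ satisfies (3.2).

The property passes to principal submatrices, by taking $\Theta$ supported on the chosen indices. It is also invariant under diagonal similarity. Take an irreducible principal block of $|H_0|$ with Perron root one and scale it by its Perron vector. $\square$

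It is convenient to view $H$ as an integral kernel. Let $\pi>0$ satisfy $\pi^\top|H|=\pi^\top$. Take consecutive half-open intervals $S_1,S_2,\dots$ with lengths proportional to $\pi_1,\pi_2,\dots$, the common scale being at our disposal. Put
$$K(s,t)=H_{ij}/|S_j|\qquad(s\in S_i,\ t\in S_j).$$
Then $K$ is a step function and
$$\int|K(s,t)|\,dt=\int|K(s,t)|\,ds=1.\tag{3.3}$$

For each point $x$, the restrictions of $K$ to the two *corners* $\{t<x\le s\}$ and $\{s<x\le t\}$ have rank at most $\ell$. Indeed, a cut inside some $S_k$ adds only one row or column to a block of Definition 2.1. Hence, for any interval $J$, the kernel has rank at most $2\ell$ on $J\times J^c$ and on $J^c\times J$. It follows that the space
$$V(J)=\operatorname{span}\{K(s,\cdot)K(\cdot,t)|_J:\ s,t\notin J\}$$
has dimension at most $\nu=4\ell^2$.

The transposed kernel comes from $\operatorname{diag}(\pi)^{-1}H^\top\operatorname{diag}(\pi)$, which also has the properties in Lemma 3.1. So all the lemmas below apply to it as well.

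Let $F$ be the measure $|K(s,t)|\,ds\,dt$. When $K(s,t)\ne0$, put
$$\phi_{st}(v)=\frac{K(s,v)K(v,t)}{K(s,t)}.$$
Let $\sigma(s,v,t)=\phi_{st}(v)/|\phi_{st}(v)|$ where this is defined, and $\sigma=0$ elsewhere.

Given a function $e$ with $|e|\le1$, let $\Theta_e$ be the diagonal matrix of its averages over the $S_i$. For $|\tau|\le R$, let $K_\tau$ be the kernel of $H[\tau\Theta_e]$. It is holomorphic in $\tau$, and
$$K_\tau(s,t)=K(s,t)+\tau\langle e,K(s,\cdot)K_\tau(\cdot,t)\rangle,\qquad \partial_\tau K_\tau(s,t)=\langle e,K_\tau(s,\cdot)K_\tau(\cdot,t)\rangle.\tag{3.4}$$

We use the function $\psi(x,y)=y-x-x\log(y/x)$, with $\psi(0,y)=y$. Elementary calculus gives $\psi(x,y)\ge(\sqrt x-\sqrt y)^2$ and
$$y\le2x+2\psi,\qquad x\log^+\frac{x}{2y}\le2\psi,\qquad x\le C\psi\ \text{ if }y\notin[x/2,2x].\tag{3.5}$$
The following lemma applies the variational principle for the Perron root [5] to (3.2), keeping the remainder term.

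**Lemma 3.2.** *Let $|e|\le1$. For all but finitely many $\tau$ with $|\tau|\le R/2$, there is a positive step function $w_\tau$ such that $P_\tau(s,t)=|K_\tau(s,t)|w_\tau(t)/w_\tau(s)$ satisfies $\int P_\tau(s,t)\,dt\le2$ and*
$$\Psi(\tau)+L(\tau)\le\frac{2|\tau|\,\|e\|_1}{R},\quad\text{where}\quad\Psi(\tau)=\iint\psi(|K|,P_\tau),\quad L(\tau)=\int\log\Big|\frac{K_\tau}{K}\Big|\,dF.\tag{3.6}$$
*If $\|e\|_1\le1$ and $0<T\le R/2$, the means of $\Psi$ and of $L$ over $|\tau|=T$ both lie in $[0,2T/R]$. Moreover, for almost every $v$,*
$$\Big|\iint|K(s,v)||K(v,t)|\,\sigma(s,v,t)\,ds\,dt\Big|\le\frac2R.\tag{3.7}$$

*Proof.* Exclude the finitely many $\tau$ for which $K_\tau$ vanishes somewhere on $\{K\neq0\}$. Then $(I-|\tau\Theta_e|/R)|H[\tau\Theta_e]|$ is irreducible and has Perron root at most one. Let $w_\tau$ be its Perron vector. For $s\in S_i$ we get
$$\int P_\tau(s,t)\,dt\le1+2|\tau||(\Theta_e)_{ii}|/R\le2.$$
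Hence $\iint(P_\tau-|K|)\le2|\tau|\|e\|_1/R$. By (3.3), the function $\log w_\tau(t)-\log w_\tau(s)$ has $F$-integral zero. Therefore $\iint(P_\tau-|K|)=\Psi+L$, which proves (3.6).

We have $\Psi\ge0$, and the circular means of $L$ are nonnegative by Jensen's formula. This gives the second claim.

Finally, let $z(v)$ be the integral in (3.7). By (3.4), $L(\tau)=\operatorname{Re}(\tau\langle e,z\rangle)+\mathcal O(|\tau|^2)$ as $\tau\to0$. Thus $|\langle e,z\rangle|\le2\|e\|_1/R$ for every $e$, and (3.7) follows. $\square$

### 3.2 The choice of an interval

We next show that the mass of $K$ cannot be spread over many length scales. This allows us to work on a single interval.

**Lemma 3.3.** *After transposing $K$ if necessary and choosing the scale of the $S_i$, there are an interval $J$ with $|J|=1$, a number $\theta\in[c\ell^{-2},1]$ and a set $Y\subset J$ with $|Y|\ge\theta$ such that every $v\in Y$ satisfies*
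$$\int_J\big(|K(v,t)|+|K(t,v)|\big)\,dt\le\frac1{100},\qquad\int_{t\notin J,\ |K(v,t)|\ge\theta}|K(v,t)|\,dt\ge\theta.\tag{3.8}$$

*Proof.* Start with $\bigcup S_i=[0,1)$. For a dyadic interval $I$, let $W(I)$ be the union of the dyadic intervals of the same length that are neither equal nor adjacent to $I$, but whose parents are equal or adjacent to the parent of $I$. There are at most three of them. For each $v$, the sets $W(I)$ with $I\ni v$ partition $[0,1)\setminus\{v\}$. Put
$$m_I(v)=\int_{W(I)}\big(|K(v,t)|+|K(t,v)|\big)\,dt,\qquad y(I)=\frac1{|I|}\int_Im_I .$$
We claim that
$$\sum_{y(I)\ge\eta}|I|\le C\ell\log(\ell/\eta)\qquad(0<\eta\le1).\tag{3.9}$$

Suppose $y(I)\ge\eta$. For one of the intervals $I'$ forming $W(I)$, the kernel has $L^1$ norm at least $\eta|I|/6$ on $I\times I'$ or on $I'\times I$. This block has rank at most $\ell$. Apply Lemma 2.2(1) to its rows. We obtain functions $f,f'$ of modulus at most one, supported on the two sides of the block, with
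$$\iint f(s)K(s,t)f'(t)\,ds\,dt\ge\frac{\eta|I|}{6\ell}.$$
Let $I^*$ be the dyadic neighbour of $I$ on the side of $I'$. For every $x\in I^*$, the block lies in one of the two corners at $x$.

Fix $x$ and one of its corners, and let $g=\lceil2\log_2(25\ell/\eta)\rceil$. Suppose that blocks of more than $\ell g$ different side lengths arise in that corner. Then there are $\ell+1$ of them with side lengths $\delta_i=2^{-k_i}$, where the $k_i$ are distinct and congruent modulo $g$. The matrix with entries
$$(\delta_i\delta_j)^{-1/2}\iint f_i(s)K(s,t)f_j'(t)\,ds\,dt$$
has rank at most $\ell$. Its diagonal entries are at least $\eta/(6\ell)$. By (3.3), its other entries have modulus at most $2^{-|k_i-k_j|/2}$, so their sum in any row is at most $4\cdot2^{-g/2}<\eta/(6\ell)$. The matrix is therefore nonsingular, a contradiction.

For a given $x$ and a given length, at most two intervals $I$ have $x\in I^*$. Hence each $x$ lies in $I^*$ for at most $4\ell g$ intervals with $y(I)\ge\eta$. Integration over $x$ proves (3.9).

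Call $I$ *strong for* $v\in I$ if $y(I)\ge\eta$ and $m_I(v)\ge\eta$, and *weak* otherwise. Applying (3.9) at the thresholds $2^{-k}\eta$ gives
$$\int\sum_{I\text{ weak for }v}m_I(v)\,dv\le\sum_{y(I)<\eta}y(I)|I|+\eta\sum_{y(I)\ge\eta}|I|\le C\eta\ell\log(\ell/\eta).$$
Take $\eta=c\ell^{-2}$ so small that the right-hand side is at most $1/200$. In particular, $\sum_{y(I)\ge\eta}|I|\le1/\eta$.

On a set of points $v$ of measure at least $1/2$, the weak intervals contribute at most $1/100$ to $\sum_{I\ni v}m_I(v)=2$. Each such $v$ has a strong interval, and it has a smallest one, $J(v)$, because $K$ is bounded. The set $J(v)\setminus\{v\}$ is covered by the sets $W(I)$ with $v\in I\subsetneq J(v)$, and these $I$ are weak. So the first inequality in (3.8) holds with $J=J(v)$.

Some interval $J$ equals $J(v)$ on a set of measure at least $\eta|J|/2$. On at least half of this set, after a transposition if necessary, we have $\int_{W(J)}|K(v,t)|\,dt\ge\eta/2$. Since $|W(J)|\le3|J|$, the points with $|K(v,t)|<\eta/(12|J|)$ contribute at most $\eta/4$ to this integral. Rescale so that $|J|=1$ and take $\theta=\eta/12$. $\square$

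From now on $J$ is fixed, and probabilities refer to the following experiment. Draw $v$ uniformly from $J$. Given $v$, draw points $s,s'$ with density $|K(\cdot,v)|$ and points $t,t'$ with density $|K(v,\cdot)|$, all independently. The laws of $(s,v)$ and $(v,t)$ are dominated by $F$. Lemmas 3.4–3.6 use only $|J|=1$, not (3.8).

### 3.3 Two consequences of extremality

The first consequence is that the pair $(s,t)$, whose points are two steps apart, also avoids sets of small $F$-measure.

**Lemma 3.4.** *For every measurable set $\mathcal Z$ of pairs and every $h\in[1/R,1/2]$,*
$$\mathbb P\big(s,t\notin J,\text{ and }K(s,t)=0\text{ or }(s,t)\in\mathcal Z\big)\le C\nu\big(h+F(\mathcal Z)/h\big).$$

*Proof.* The pair $(s,t)$ has density $f(s,t)=\int_J|K(s,v)K(v,t)|\,dv$. Let $e$ be one of the $\nu$ test functions for $V(J)$. By Lemma 3.2, there is $\tau$ with $|\tau|=h$ and $\Psi(\tau)\le2h/R$. Write
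$$K_\tau(s,t)=K(s,t)+\tau\langle e,K(s,\cdot)K(\cdot,t)\rangle+\omega(s,t).$$
The Neumann series and (3.3) give $\iint|K_\tau-K|\le2h$ and $\iint|\omega|\le2h^2$.

By these bounds and (3.5), except with probability $Ch$, both $(s,v)$ and $(v,t)$ satisfy $|K_\tau|\le\frac32|K|$ and $P_\tau\ge\frac12|K|$. In that case $w_\tau(s)\le9w_\tau(t)$. At the pair $(s,t)$ we then have $|K_\tau|\le9P_\tau$, and so
$$h\,|\langle e,K(s,\cdot)K(\cdot,t)\rangle|\le19|K|+18\psi(|K|,P_\tau)+|\omega|.$$

Sum over the test functions. Outside an event of probability $C\nu h$, the condition $s,t\notin J$ implies
$$hf\le19\nu|K|+Z\quad\text{at }(s,t),$$
where $Z\ge0$ is a fixed function with $\iint Z\le C\nu h^2$. Since $(s,t)$ has density $f$, the event $Z>hf/2$ has probability at most $C\nu h$. In the remaining case $0<f\le38\nu|K|/h$ almost surely. There $K(s,t)\neq0$, and $\mathcal Z$ has probability at most $38\nu F(\mathcal Z)/h$. $\square$

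The second consequence is that most entries of $K_\tau$ behave like exponential functions of $\tau$ on a large disc.

**Lemma 3.5.** *Let $T\ge1$ and $R\ge48T^4$, and let $e$ be supported in $J$ with $|e|\le1$. There is a complex function $\lambda$ such that, outside a set of pairs $(s,t)$ of $F$-measure at most $C/T$,*
$$\Big|\log\Big|\frac{K_\tau(s,t)}{K(s,t)}\Big|-\operatorname{Re}\big(\tau\langle e,\phi_{st}\rangle\big)\Big|\le1\qquad\text{for all }|\tau|\le T,\tag{3.10}$$
*and*
$$|\langle e,\phi_{st}\rangle-\lambda(s)+\lambda(t)|\le4/T.\tag{3.11}$$

*Proof.* Put $T_1=12T^3$. The mean of $L$ over $|\tau|=2T_1$ is at most $4T_1/R\le1/T$. By Jensen's formula, the pairs for which $K_\tau(s,t)$ has a zero in $|\tau|\le T_1$ have $F$-measure at most $C/T$. For the other pairs, $g(\tau)=\partial_\tau K_\tau(s,t)/K_\tau(s,t)$ is holomorphic on this disc, and $g(0)=\langle e,\phi_{st}\rangle$.

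By (3.4), $|g|\le N_\tau/P_\tau$, where $N_\tau(s,t)=\int_JP_\tau(s,v)P_\tau(v,t)\,dv$. Lemma 3.2 and (3.5) give
$$\iint N_\tau\le2\int_J\int P_\tau(s,v)\,ds\,dv\le4+4\Psi(\tau),$$
and
$$|K|\log^+\frac{|g|}{2T}\le|K|\log^+\frac{N_\tau}{T|K|}+|K|\log^+\frac{|K|}{2P_\tau}\le\frac{N_\tau}T+2\psi(|K|,P_\tau).$$
Integrate over the pairs and average over $|\tau|=T_1$. The result is at most $C/T$. Hence, outside a further set of $F$-measure $C/T$, the mean of $\log^+(|g|/(2T))$ over this circle is at most $1/3$.

This function of $\tau$ is nonnegative and subharmonic, so the Poisson inequality gives $|g|\le6T$ for $|\tau|\le T_1/2$. By the Schwarz lemma, $|g(\tau)-g(0)|\le24T|\tau|/T_1$ there. Integration from $0$ to $\tau$ bounds the left-hand side of (3.10) by $12T^3/T_1=1$.

To prove (3.11), choose $\tau$ with $|\tau|=T$ and $\Psi(\tau)+\Psi(\mathrm i\tau)\le4T/R\le1/T$. By (3.5), outside a set of $F$-measure $C/T$, both $P_\tau/|K|$ and $P_{\mathrm i\tau}/|K|$ lie in $[1/2,2]$. Together with (3.10), this gives
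$$\big|\operatorname{Re}(z\langle e,\phi_{st}\rangle)-\log w_z(s)+\log w_z(t)\big|\le2\qquad(z=\tau,\ \mathrm i\tau).$$
Take $\lambda=(\log w_\tau-\mathrm i\log w_{\mathrm i\tau})/\tau$. $\square$

### 3.4 The role of the rank condition

We can now prove that $\phi_{st}(v)$ hardly depends on $t$. If it did, $K$ would contain a piece resembling a scaled Cauchy matrix. Lemma 3.5 would then produce more independent exponentials than the rank allows.

**Lemma 3.6.** *There is an absolute constant $C_1$ such that, if $0<\epsilon\le1/2$ and $R\ge(\ell/\epsilon)^{C_1}$, then*
$$\mathbb P\big(s,t,t'\notin J,\text{ and }K(s,t)K(s,t')=0\text{ or }|\phi_{st}(v)-\phi_{st'}(v)|>\epsilon\big)\le\epsilon .$$

*Proof.* Suppose that the probability exceeds $\epsilon$. Put
$$N=2\ell+2,\qquad\alpha=\frac{16\ell}\epsilon,\qquad\beta=\frac\epsilon{16\ell^3},\qquad M=\Big\lceil\frac{8N^2}\beta\Big\rceil,$$
$$g_0=\frac\epsilon{2\alpha M},\qquad g_1=\frac{\beta\epsilon g_0}{8M\alpha^6},\qquad g_2=\frac{g_1}{2N^2\nu^2}.$$
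These numbers and their reciprocals are bounded by fixed powers of $\ell/\epsilon$. Let $T$ be a sufficiently large fixed power of $\ell/\epsilon$. Each requirement on $T$ below is met by such a choice. Then choose $C_1$ so that $R\ge48T^4$.

*Step 1: regular pairs.* Divide $J$ into $M$ equal intervals $J_b$. Let $e_{b1},\dots,e_{b\nu}$ be test functions for $V(J_b)$. Put $e_{b,\zeta}=\nu^{-1}\sum_k\zeta_ke_{bk}$, where the $\zeta_k$ are independent and uniform in the complex unit disc. Call a pair *regular* if $K\ne0$ there and the following two conditions hold.

* The pair satisfies (3.11) for every $e_{bk}$, with the function $\lambda$ that Lemma 3.5 assigns to $e_{bk}$.
* For every $b$, the pair violates (3.10) for $e_{b,\zeta}$ with probability at most $1/(4N)$ over $\zeta$.

By Lemma 3.5, Fubini's theorem and Markov's inequality, the irregular pairs have $F$-measure at most $CM(\nu+N)/T$. Apply Lemma 3.4 with $h=c\epsilon/\nu$. For large $T$, the probability that $s,t,t'\notin J$ and one of $(s,t)$, $(s,t')$, $(v,t)$, $(v,t')$ is irregular is at most $\epsilon/4$.

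*Step 2: fixing $s,t,t'$.* By Lemma 2.2(2), there are functions $Q,Q'$ on $J^c$, each with integral at most $2\ell$, such that $|K(v,t)|\le Q(t)$ and $|K(s,v)|\le Q'(s)$ for all $v\in J$. The event that $t\notin J$ and $|K(v,t)|<Q(t)/\alpha$ has probability at most $2\ell/\alpha=\epsilon/8$. The same holds for $t'$.

After removing these events and that of Step 1 from the event in the lemma, probability greater than $\epsilon/2$ remains. On the remaining event, the density of $(s,v,t,t')$ is at most $Q'(s)Q(t)Q(t')$. Hence we can fix $s,t,t'\notin J$ and a set $U\subset J$ with $|U|\ge\beta$ such that, for every $u\in U$, the four pairs $(s,t),(s,t'),(u,t),(u,t')$ are regular and
$$|\chi(u)|>\epsilon,\qquad|K(u,t)|\ge Q(t)/\alpha,\qquad|K(u,t')|\ge Q(t')/\alpha,$$
where $\chi=\phi_{st}-\phi_{st'}$.

For $u\in U$, put
$$x_u=K(u,t')/K(u,t),\qquad\xi_u=\phi_{ut}-\phi_{ut'}-\chi .$$
For $u,v\in U$ we then have
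$$\phi_{ut}(v)\Big(1-\frac{x_v}{x_u}\Big)=\chi(v)+\xi_u(v),\qquad\Big|\frac{x_v}{x_u}\Big|\le\alpha^2,\qquad|\phi_{ut}(v)|\le\alpha|K(u,v)|.\tag{3.12}$$
When (3.11) is applied to the four terms of $\xi_u$, the values of $\lambda$ cancel. So $|\langle e_{bk},\xi_u\rangle|\le16/T$. If $u\notin J_b$, then $\xi_u|_{J_b}\in V(J_b)$, and therefore
$$\|\xi_u\|_{L^1(J_b)}\le16\nu/T\qquad(u\in U\setminus J_b).\tag{3.13}$$

*Step 3: separated points.* Fix $b$ with $|U\cap J_b|\ge\beta/M$. We claim that there are $u_1,\dots,u_N\in U\setminus J_b$ such that
$$|K(u_i,u_j)|\le M,\qquad|\xi_{u_i}(u_j)|\le\epsilon/2\qquad(i\ne j).$$
To see this, draw the points independently and uniformly from $U$. Each of the following events has probability at most $1/(M\beta)$: that $u_i\in J_b$; that $u_i$ and $u_j$ lie in the same subinterval; that $|K(u_i,u_j)|>M$. Their union has probability at most $2N^2/(M\beta)\le1/4$. By (3.13), the probability that some $u_i,u_j$ in different subintervals have $|\xi_{u_i}(u_j)|>\epsilon/2$ is at most $32N^2M\nu/(T\epsilon\beta)\le1/4$. This proves the claim.

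By (3.12), these points satisfy
$$|1-x_{u_j}/x_{u_i}|\ge g_0\qquad(i\ne j).\tag{3.14}$$

Let $u\ne u'$ be two of them and let $v\in U\cap J_b$. Subtracting the identities (3.12) for $u$ and $u'$ gives
$$\phi_{ut}(v)\frac{x_v}{x_{u'}}\Big(1-\frac{x_{u'}}{x_u}\Big)=\xi_u(v)-\xi_{u'}(v)+\big(\phi_{u't}(v)-\phi_{ut}(v)\big)\Big(1-\frac{x_v}{x_{u'}}\Big).$$
Also $|\phi_{ut}(v)|\ge(\epsilon-|\xi_u(v)|)/(2\alpha^2)$ by (3.12). Using (3.14), we obtain
$$\frac{\epsilon g_0}{2\alpha^4}\le2|\xi_u(v)|+|\xi_{u'}(v)|+2\alpha^2|\phi_{ut}(v)-\phi_{u't}(v)|.$$
Integrate over $U\cap J_b$ and use (3.13). For large $T$, this yields
$$\|\phi_{u_it}-\phi_{u_jt}\|_{L^1(J_b)}\ge g_1\qquad(i\ne j).$$

*Step 4: too many exponentials.* Each of these differences, restricted to $J_b$, belongs to $V(J_b)$. So its pairing with some $e_{bk}$ has modulus at least $g_1/\nu$. Put $\kappa_i=\operatorname{Re}\langle e_{b,\zeta},\phi_{u_it}\rangle$. Then the random variable $\kappa_i-\kappa_j$ has density at most $\nu^2/g_1$. Hence $|\kappa_i-\kappa_j|\ge g_2$ for all $i\ne j$ with probability at least $1/2$. By regularity, (3.10) holds at all the pairs $(u_i,t)$ with probability at least $3/4$. Fix $e=e_{b,\zeta}$ with both properties, and number the points so that $\kappa_1<\dots<\kappa_N$.

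Consider the $N\times N$ matrix with entries
$$K_{\tau_j}(u_i,t)/K(u_i,t),\qquad\tau_j=jT/N.$$
By (3.10), the logarithm of the modulus of its $(i,j)$ entry is within one of $\kappa_i\tau_j$. The sum $\sum_i\kappa_i\tau_i$ exceeds the corresponding sum for any other permutation by at least $g_2T/N$. If $g_2T/N>2N+\log N!$, the diagonal term of the determinant therefore exceeds all the other terms together. Thus the matrix is nonsingular.

However, $e$ is supported in $J_b$ and all the $u_i$ lie outside $J_b$. By the first identity in (3.4), every vector $(K_\tau(u_i,t))_i$ lies in the span of $(K(u_i,t))_i$ and the vectors $(K(u_i,v))_i$ with $v\in J_b$. This span has dimension at most $2\ell+1<N$, a contradiction. $\square$

### 3.5 Proof of Theorem 3.1

Take $J,Y,\theta$ from Lemma 3.3, put $\epsilon=\theta^2/1000$, and suppose that $R\ge(\ell/\epsilon)^{C_1}$. Condition on the event
$$v\in Y,\qquad t'\notin J,\qquad|K(v,t')|\ge\theta,$$
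which has probability at least $\theta^2$. Given $v$ and $t'$, the points $s,s',t$ keep their original laws.

By (3.8), these three points lie outside $J$ except with conditional probability $0.02$. By (3.3), we have $|K(s',t')|\le100|K(s',v)|$ except with conditional probability $0.01$. Apply Lemma 3.6 to $K$ and to its transpose. Except with a further conditional probability $2\epsilon/\theta^2=0.002$, the following quantities are defined and satisfy
$$|\phi_{st}(v)-\phi_{st'}(v)|\le\epsilon,\qquad|\phi_{st'}(v)-\phi_{s't'}(v)|\le\epsilon.$$
Thus, with conditional probability at least $0.96$,
$$|\phi_{s't'}(v)|\ge\theta/100,\qquad|\phi_{st}(v)-\phi_{s't'}(v)|\le2\epsilon\le|\phi_{s't'}(v)|/5.$$

On this event $\operatorname{Re}\big(\sigma(s,v,t)\overline{\sigma(s',v,t')}\big)\ge0.9$. Its conditional expectation therefore exceeds $1/2$. On the other hand, integrating first over $s$ and $t$ and using (3.7) bounds this expectation by $2/R<1/2$.

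This contradiction shows that $R<(\ell/\epsilon)^{C_1}$. Since $\epsilon\ge c\ell^{-4}$ and $\ell\ge2$, we conclude that $R\le\ell^{C_0}$ for an absolute constant $C_0$. $\square$

## 4 Relationships between condition numbers and distances to singularity

Throughout this section, $\Gamma_r=(2r+2)^{2C_0}$. We apply Theorem 3.1 in the following form.

**Lemma 4.1.** *If $P,Q\in\mathbb C^{n\times n}$ have order at most $r$, there are complex diagonal matrices with $|\Delta_1|,|\Delta_2|\le I$ such that*
$$\rho(|P||Q|)\le\Gamma_r\,\rho(\Delta_1P\Delta_2Q).$$

*Proof.* Let $G=\begin{bmatrix}0&P\\Q&0\end{bmatrix}$, and order its indices as $1,n+1,2,n+2,\dots$. A cut between two consecutive pairs gives blocks of rank at most $2r$. A cut inside a pair adds one row or column. Thus $G$ has order at most $2r+1$. Moreover, $\rho(|G|)^2=\rho(|P||Q|)$ and $\mu(G)^2=\max\rho(\Delta_1P\Delta_2Q)$. Apply Theorem 3.1. $\square$

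### 4.1 Perturbations of the entries

We first prove (1.3).

**Theorem 4.1.** *Let $A,E\in\mathbb C^{n\times n}$ have order at most $r$, with $A$ nonsingular. Then the complex componentwise distance to singularity satisfies*
$$\frac1{\rho(|A^{-1}||E|)}\le d(A,E)\le\frac{\Gamma_r}{\rho(|A^{-1}||E|)}.$$
*When the upper bound is finite, it is achieved by a perturbation of the form $D_1ED_2$ with $D_1,D_2$ diagonal.*

*Proof.* Put $\rho_0=\rho(|A^{-1}||E|)$. If $A+\delta A$ is singular and $|\delta A|\le\epsilon|E|$, then $1\le\rho(A^{-1}\delta A)\le\epsilon\rho_0$. This proves the lower bound.

If $\rho_0>0$, Lemma 4.1 with $P=A^{-1}$ and $Q=E$ gives an eigenvalue $\lambda$ of $A^{-1}\Delta_2E\Delta_1$ with $|\lambda|\ge\rho_0/\Gamma_r$. Then $A-\lambda^{-1}\Delta_2E\Delta_1$ is singular. $\square$

For $E=A$, this singular matrix keeps the zero entries of $A$ and has order at most $2r$.

### 4.2 Perturbations of the quasiseparable representation

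To preserve the order itself, we perturb the generators. Let $\Omega_{QS}$ be a representation
$$A_{ii}=d_i,\qquad A_{ij}=p_ia_{i-1}\cdots a_{j+1}q_j\ \ (i>j),\qquad A_{ij}=g_ib_{i+1}\cdots b_{j-1}h_j\ \ (i<j),$$
where $a_i,b_i$ are $r\times r$ matrices, $p_i,g_i$ are rows and $q_i,h_i$ are columns. Assign a nonnegative weight to each scalar parameter. Let $d_{QS}$ be the infimum of those $\epsilon$ for which $A$ can be made singular by complex changes of the parameters, each at most $\epsilon$ times its weight.

We use the standard state-space form of (1.1); see, for example, [3]. With $X_i$ and $B_i$ denoting rows, it reads
$$\begin{aligned}Y_i-a_{i-1}Y_{i-1}-q_{i-1}X_{i-1}&=0,\\ p_iY_i+d_iX_i+g_iZ_i&=B_i,\\ Z_i-b_{i+1}Z_{i+1}-h_{i+1}X_{i+1}&=0,\end{aligned}\qquad i=1,\dots,n,\tag{4.1}$$
where terms with undefined generators are omitted. Let $\mathcal M$ be the coefficient matrix of (4.1). Let $\mathcal E$ contain the weights in the positions of the parameters and zeros elsewhere. Then $\rho(|\mathcal M^{-1}|\mathcal E)$ is the optimally scaled worst-case condition number of systems with matrix $\mathcal M$. Their unknowns include the states $Y_i,Z_i$.

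**Theorem 4.2.** *For every such representation of a nonsingular matrix and every choice of weights,*
$$\frac1{\rho(|\mathcal M^{-1}|\mathcal E)}\le d_{QS}\le\frac{\Gamma_{4r+1}}{\rho(|\mathcal M^{-1}|\mathcal E)}.$$

*Proof.* The equations for the states are unit triangular, and eliminating the states leaves $A$. So $\det\mathcal M=\det A$ for all values of the parameters. Each parameter occurs in exactly one entry of $\mathcal M$, and hence $d_{QS}=d(\mathcal M,\mathcal E)$. Both matrices are block tridiagonal with blocks of size $2r+1$, so they have bandwidth at most $4r+1$. Apply Theorem 4.1. $\square$

### 4.3 The effective condition number

When $B$ is parameterized by its entries, the effective condition number of [12] is
$$\begin{aligned}\mathcal K_{\rm eff}(A,B)=\frac1{\|X\|_{\max}}\Big\|&\,|A^{-1}||B|+|A^{-1}||A_D||X|+|A^{-1}||A_LX|+|A^{-1}A_L||X|\\&+|A^{-1}||A_UX|+|A^{-1}A_U||X|\,\Big\|_{\max}.\end{aligned}$$
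It was introduced for $\{1;1\}$-quasiseparable matrices, but the expression makes sense for every order. The next theorem gives it a geometric meaning.

**Theorem 4.3.** *Let $A\in\mathbb R^{n\times n}$ be nonsingular of order at most $r$, let $m\ge1$, and put $\operatorname{cond}(A)=\||A^{-1}||A|\|_\infty$. With suprema taken over nonzero $B\in\mathbb R^{n\times m}$,*
$$\frac{\operatorname{cond}(A)}{6\Gamma_r}\le\sup_B\mathcal K_{\rm eff}(A,B)\le3\operatorname{cond}(A).\tag{4.2}$$
*With the infimum taken over positive diagonal matrices $D$,*
$$\frac1{6\Gamma_r\,d(A,A)}\le\inf_D\sup_B\mathcal K_{\rm eff}(AD,B)\le\frac{3\Gamma_r}{d(A,A)}.\tag{4.3}$$

*Proof.* The upper bound in (4.2) follows from $|B|\le|A||X|$ and the triangle inequality.

For the lower bound, let row $i$ attain $\operatorname{cond}(A)$, and let $W$ be the diagonal matrix formed from row $i$ of $|A^{-1}|$. For one of the three parts $A_*\in\{A_L,A_D,A_U\}$, the matrix $P=WA_*$ satisfies $\mathbf 1^\top|P|\mathbf 1\ge\operatorname{cond}(A)/3$. Lemma 4.1 with $Q=\mathbf 1\mathbf 1^\top$ gives a complex vector $z=\Delta_2\mathbf 1$ with $|z|\le\mathbf 1$ and $\mathbf 1^\top|P|\mathbf 1\le\Gamma_r\|Pz\|_1$. Either its real part or its imaginary part is a vector $x$ with $\|x\|_\infty\le1$ and
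$$(|A^{-1}||A_*x|)_i=\|Px\|_1\ge\operatorname{cond}(A)/(6\Gamma_r).$$
Take every column of $B$ equal to $Ax$.

Finally, $\inf_D\operatorname{cond}(AD)=\rho(|A^{-1}||A|)$. So (4.3) follows from (4.2) and Theorem 4.1. $\square$

**Remark 4.1.** By (4.2), the large gaps between effective and unstructured condition numbers reported in [12] depend on the right-hand sides. For each matrix of order $r$, some $B$ makes the two numbers agree up to a polynomial in $r$.

## 5 Examples

The first example shows that the factors in Theorems 3.1 and 4.1 must grow at least linearly with the order. It is a circulant version of the extremal case in [1].

**Example 5.1.** For $0<a<1$, let
$$b_a(z)=\frac{z-a}{1-az}=-a+t_a(z),\qquad t_a(z)=(1-a^2)\sum_{j\ge1}a^{j-1}z^j.$$
Here $\|f\|_1$ denotes the sum of the moduli of the Taylor coefficients of $f$. As $a\to1$, we have $\|t_a\|_1\to2$, each coefficient of $t_a$ tends to zero, and $\|z^kt_a-t_a\|_1\to0$ for each fixed $k$. If $\|f\|_1<\infty$, it follows that $\|ft_a-f(1)t_a\|_1\to0$, and hence
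$$\|fb_a\|_1\to\|f\|_1+2|f(1)|.$$
Since $b_a(1)=1$, there is a product $f$ of $r$ such factors with $\|f\|_1$ arbitrarily close to $2r+1$.

Let $S$ be the $n\times n$ cyclic shift and let $G=f(S)$. Each $b_a(S)$ is unitary. It is also a linear combination of $I$ and $(I-aS)^{-1}$, so it has order at most one. Thus $G$ has order at most $r$ and $\mu(G)\le1$, while $\rho(|G|)\to\|f\|_1$ as $n\to\infty$. No factor smaller than $2r+1$ is therefore possible in Theorem 3.1. The same holds in Theorem 4.1, because $d(G^{-1},I)=1/\mu(G)$.

The second example, of the cyclic type used by Rump [15], shows that complex perturbations are needed.

**Example 5.2.** Let $n\ge3$ be odd and let $A=I+S$, which has order one. All entries of $A^{-1}$ have modulus $1/2$, so $\rho(|A^{-1}||A|)=n$. After relative perturbations of the entries, the determinant is
$$\prod_i(1+\delta_i)+\prod_i(1+\delta_i').$$
This is positive for real perturbations of modulus less than one. Hence the real distance to singularity is one, while Theorem 4.1 gives $d(A,A)\le\Gamma_1/n$.

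We finish by showing that, for sparse matrices, bounded quasiseparable order after reordering is exactly the right condition. A matrix is *supported on* a graph if its off-diagonal nonzero entries correspond to edges. The *pathwidth* of a graph is the least $w$ for which the vertices can be ordered so that, at every cut, at most $w$ vertices before the cut have a neighbour after it [11].

**Theorem 5.1.** *For a class $\mathcal G$ of finite graphs, the following are equivalent.*

1. *There is a constant $\Gamma$ such that $d(A,E)\le\Gamma/\rho(|A^{-1}||E|)$ for all complex matrices $A,E$ supported on a common graph of $\mathcal G$, with $A$ nonsingular.*
2. *The graphs of $\mathcal G$ have bounded pathwidth.*

*Proof.* In an ordering that realizes pathwidth $w$, every matrix supported on the graph has order at most $w$. So (2) implies (1) by Theorem 4.1.

For the converse we first construct examples on trees. Let $\mathcal A$ be the adjacency operator of the infinite 3-regular tree. Its spectrum is $[-2\sqrt2,2\sqrt2]$ [10]. Put $G_z(x,y)=z^{\operatorname{dist}(x,y)}$. If $2|z|^2<1$, the columns of $G_z$ are square summable, and direct substitution gives
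$$\big((1+2z^2)I-z\mathcal A\big)G_z=(1-z^2)I.$$
For $0<t<1/\sqrt2$, it follows that
$$\|G_{\mathrm it}\|_2\le\frac{1+t^2}{1-2t^2},\qquad\big\||G_{\mathrm it}|\big\|_2=\|G_t\|_2=\frac{1-t^2}{(1-\sqrt2\,t)^2}.$$
The ratio of the second expression to the first tends to infinity as $t\to1/\sqrt2$. Restrict $G_{\mathrm it}$ to a large ball $\mathcal T$. Since $\mu(G)\le\|G\|_2$ and $|G|$ is symmetric, we obtain finite matrices $G$ with $\rho(|G|)/\mu(G)$ arbitrarily large.

The same substitution on $\mathcal T$, with $z=\mathrm it$, gives
$$(1-z^2)G^{-1}=I-z\mathcal A_{\mathcal T}+z^2(\mathcal D_{\mathcal T}-I),$$
where $\mathcal D_{\mathcal T}$ is the degree matrix. Hence $G^{-1}$ is symmetric and supported on $\mathcal T$.

Now suppose that $\mathcal G$ has unbounded pathwidth. Graphs that exclude a fixed forest as a minor have bounded pathwidth [14], so some graph of $\mathcal G$ has $\mathcal T$ as a minor. As $\mathcal T$ has maximum degree three, this graph contains a subdivision of $\mathcal T$.

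Define $A$ on this graph as follows. On the interior vertices of each subdivided edge, use the matrix $\operatorname{tridiag}(-1,2,-1)$, whose inverse has nonzero corner entries. On the vertices outside the subdivision, use the identity with no couplings. The entries on the edges of the subdivision incident to the vertices of $\mathcal T$, and the diagonal entries at those vertices, can then be chosen so that the Schur complement on $\mathcal T$ equals $G^{-1}$.

Let $E$ be the diagonal indicator matrix of the vertices of $\mathcal T$. Then $d(A,E)=1/\mu(G)$ and $\rho(|A^{-1}|E)=\rho(|G|)$. So (1) fails. $\square$

## 6 Concluding remarks

For quasiseparable systems, the optimally scaled worst-case componentwise condition number determines the complex distance to singularity up to a polynomial in the order. In particular, the factor is an absolute constant for tridiagonal, pentadiagonal and $\{1;1\}$-quasiseparable matrices. For sparsity patterns with general weights, a uniform factor exists exactly when the pathwidth is bounded.

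Two questions remain open. The best factor in Theorem 3.1 lies between $2r+1$ and $(r+1)^{C_0}$, and we do not know whether it is linear in $r$. Also, our proof is indirect. It would be useful to compute a singular perturbation of the size guaranteed by Theorem 4.1 in time nearly linear in $n$.
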